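# ScoutCascade: Accuracy-Guaranteed Model Selection under Arbitrary Drift at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A video analytics system can meet an accuracy target by running visual models on a frame, one after another, until one is good enough. The best order changes with weather, light and camera perspective, and the system sees only the outcomes of the models it runs. This paper presents *ScoutCascade*, a polynomial-time algorithm that competes with the best *changing* order on every video stream, with no statistical assumption. There are three results.

(1) Every frame meets the target. The expected cost is at most $4+\varepsilon$ times that of any sequence of cascades chosen in hindsight, plus a polylogarithmic factor times the distance by which that sequence moves its models.

(2) For $M$ unit-cost edge models and a fixed cloud cost, the best possible factor on this distance is $\Theta(\log M)$. Deterministic algorithms can require $\Omega(M)$. The constant 4 is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

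(3) Unknown groups in a camera network share the cost of adapting. A group is charged according to its boundary, not its size.

## 1 Introduction

A camera network meets daylight, dusk and snow from many viewpoints, and no single lightweight model handles them all. *AxiomVision*, by Dai et al. [1], therefore keeps a collection of edge models, tries them until an accuracy threshold is met, and falls back on the cloud. Its motivation is data drift. Its theorem, however, concerns fixed payoff parameters, conditionally independent outcomes and well-separated camera groups. This leaves open what guaranteed accuracy costs when the scene does drift.

The **first challenge** is that *models fail together, in patterns that change*. In the measurements of [1], a snowfall degrades every tested model at once. The value of a model then depends on which models precede it, and there may be no stationary period in which to learn that value.

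The **second challenge** is that *a cascade hides most outcomes*. Testing the whole collection after each change is expensive. Remembering past successes is unreliable, because many of them are luck.

The **third challenge** is that *cameras drift in groups*. Neighboring cameras with similar perspectives should not each pay to discover the same change, yet the groups are unknown.

*ScoutCascade* addresses the three challenges with one guarantee.

**C1, Dynamic Model Selection.** For every stream and every changing cascade chosen in hindsight,
$$\mathbb E[\mathrm{Cost}]\le(4+\varepsilon)\,\mathrm{Serve}+\beta\,\mathrm{Drift}.$$
Here Serve is the cost of that cascade and Drift is the total distance by which it moves models forward. For one camera, $M$ unit-cost models and cloud cost $V$, we have $\beta=O_\varepsilon(\log V\log(M+V))$. The algorithm knows neither the horizon nor the amount of drift.

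**C2, The Price of Hidden Outcomes.** For fixed $V$, any algorithm that improves on the trivial coefficient $V$ of Serve needs $\beta=\Omega(\log M)$. Our dependence on the number of models is therefore optimal.

**C3, Camera Network Topology.** The guarantee holds simultaneously for every partition of the cameras, with a separate changing cascade for each group.

As in [1], the system must be able to check whether a model's output meets the threshold. We do not know whether the factor $\log V$ is necessary.

## 2 Background and Motivation

### 2.1 Related Work

Cascading bandits [2], including their clustered [3] and non-stationary [4] versions, assume independent outcomes. Ordering correlated tests is the min-sum, or pipelined, set cover problem [5, 6]. The greedy order is a 4-approximation, and improving on 4 is NP-hard [5]. Streeter and Golovin [7] and Gergatsouli and Tzamos [8] attain the factor 4 online and also treat restricted feedback. Their benchmark is a *fixed* order.

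Changing benchmarks go back to the list update problem of Sleator and Tarjan [9], where each request names one item. For requests that are sets of at most $r$ items, Fotakis et al. [10] obtained the ratio $O(r^{3/2}\sqrt M)$. This was improved to $O(r^2)$ in [11, 12], and an offline $O(\log^2M)$-approximation appears in [13]. These algorithms see the whole requested set. They also pay for their own reordering, whereas our agent pays only for inference, so our result does not settle their problem. To our knowledge, no polylogarithmic ratio against a changing order was known when only the tested items are observed.

Recurring good actions have been studied for experts [14] and bandits [15, 16]. Our basic component faces an apple-tasting problem [17]. Its simplest rule, to start at random and continue while ahead, resembles the probes of [18]. Zhang [19] uses dyadic tests and earned credit to exploit an oblivious adversary in switching bandits. Our last step is a version of the factor-4 argument of [5], and our network decomposition follows [20]. The new ingredients are the reduction to self-financing scouts and the multiscale funding rule with its analysis.

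### 2.2 Motivating Examples

**Correlated Failure.** Suppose $k$ unit-cost models succeed exactly on daytime frames, which form 60% of the stream. One more model succeeds exactly at night. Ordering by individual accuracy costs $1+0.4k$ per frame. One daytime model followed by the night model costs $1.4$.

**Recurring Conditions.** Suppose the scene moves among $g$ conditions, each handled by exactly one model. A fresh random search costs about $M/2$ runs per change, while remembering the useful models costs at most $g$. Now add occasional lucky successes by all the other models. Every model will eventually look worth remembering, so the agent must decide how much attention each success deserves.

## 3 Model and Problem Formulation

### 3.1 System Model

**Tiered Edge-Cloud Architecture.** There are $M$ edge models. Running model $m$ and checking its output costs $c_m\ge1$. The cloud model costs $V\ge2$ and always meets the accuracy threshold. Put $C=V+\sum_m c_m$.

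**Video Stream.** Frame $t\in\{1,\dots,T\}$ comes from a camera $n_t\in\mathcal N$. It has a set $A_t\subseteq[M]$ of *adequate* edge models, namely those that meet the threshold on it. The stream $(n_t,A_t)_{t\le T}$ is arbitrary but does not depend on the agent's random choices. Random streams are covered by conditioning.

**Cascade Feedback.** The agent sees $n_t$ and runs models one at a time. Running $m$ reveals only whether $m\in A_t$. The frame must be served by an adequate edge model or by the cloud. Cost is the total cost of all runs.

**Perspective-Based Scopes.** The agent is given a family $\mathcal U$ of subsets of $\mathcal N$, called *scopes*. Each camera lies in at least one and at most $h$ scopes. An *entry* is a pair $e=(U,m)$ with $U\in\mathcal U$, and its cost is $c_e=c_m$. It is *awake* at frame $t$ if $n_t\in U$.

With one camera, $h=1$ and entries are just models. Known pan-tilt-zoom settings can be treated as separate cameras. Unobserved changes of perspective are part of the drift.

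### 3.2 Problem Formulation

Whereas [1] maximizes the probability of meeting the threshold, we require the threshold on every frame and minimize cost.

A *plan* $d$ gives each entry a deadline $d_t(e)\in[1,C]$ at each time, with $d_0\equiv C$. It must satisfy
$$\sum_{e\text{ awake at }t:\ d_t(e)\le r}c_e\le r\qquad\text{for all }t\text{ and }0<r<C. \tag{1}$$
Thus, if the awake entries are run in deadline order, every deadline below $C$ is met. Deadline $C$ marks an unused entry. Define
$$a_t=\min\big(\{V\}\cup\{d_t(U,m):n_t\in U,\ m\in A_t\}\big),$$
$$\mathrm{Serve}(d)=\sum_t a_t,\qquad \mathrm{Drift}(d)=\sum_t\sum_e\big(d_{t-1}(e)-d_t(e)\big)_+ .$$
The plan may be chosen with full knowledge of the stream.

The main example is a *drifting cascade* for one camera. This is a sequence of orders $\pi_t$ of the models, with $d_t(m)$ equal to the cost of the prefix of $\pi_t$ that ends at $m$.

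We seek small $\alpha$ and $\beta$ such that $\mathbb E[\mathrm{Cost}]\le\alpha\,\mathrm{Serve}(d)+\beta\,\mathrm{Drift}(d)$ for all streams and plans. Always using the cloud achieves $(\alpha,\beta)=(V,0)$.

## 4 Continual Learning of *ScoutCascade*

### 4.1 Algorithm Design

Fix $\varepsilon$ such that $1/\varepsilon\ge200$ is an integer.

**Assigning Prices and Seniority.** Let $v_l=(1+\varepsilon)^l$, and let $\Lambda$ be the largest index with $v_\Lambda<V$. For each *level* $l\in\{1,\dots,\Lambda\}$ and each entry $e$ with $c_e\le v_l$, create a *scout* $(l,e)$. Order the scouts by level, breaking ties arbitrarily. This order never changes.

Each frame is *offered* to the awake scouts in order, and each decides whether to run its model. For scout $(l,e)$, write $v=v_l$ and set
$$q=\frac{c_e}{v},\qquad H_i=\frac{2^i}{\varepsilon^2},\qquad b_i=4^i\Big\lfloor\frac1{q\varepsilon^3}\Big\rfloor .$$
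Let $I\ge0$ be the integer with $2^I<hC/v\le2^{I+1}$. Since $q\le1$,
$$\varepsilon H_i^2/2\le qb_i\le\varepsilon H_i^2. \tag{2}$$

**Continuing While Profitable.** A *win* is a run on which the model is adequate. The scout keeps a balance $z$, initially zero, and each win adds 1 to it. Whenever $z\ge q$, the scout pays $q$ and runs its model.

**Funding Memory across Scales.** The scout numbers its own offers $1,2,\dots$. For $0\le i\le I$, it cuts them into consecutive *scale-$i$ blocks* of length $b_i$. A block of scale $i\ge1$ has four children. When a block ends, it passes a payment to its parent:
$$\mathrm{pay}(B)=\begin{cases}\text{the number of wins in }B,& i=0,\\[2pt] \big(\sum_{B'\text{ child of }B}\mathrm{pay}(B')-H_i\big)_+,& i\ge1.\end{cases}$$
A block of scale $i\ge1$ is *funded* once its finished children have paid it at least $H_i$. For the rest of that block, the scout tries its model with probability $1/H_i$. These payments are recorded separately from $z$.

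**Algorithm 1: Processing frame $t$**

1. For each awake scout, in the fixed order:
   1. Toss independent coins numbered $1,\dots,I+1$, where coin $i$ shows heads with probability $1/H_i$.
   2. If $z\ge q$, subtract $q$ from $z$ and run the model.
   3. Otherwise, run the model if coin $I+1$ shows heads, or if for some $i\le I$ coin $i$ shows heads and the current scale-$i$ block is funded.
   4. On a win, add 1 to $z$. In any case, close the blocks that end at this offer, smallest first.
   5. On a win, finish the frame. Otherwise, if edge spending on this frame has reached $V/\varepsilon$, *time out* and go to step 2.
2. Run the cloud model.

Several scouts may run the same model on one frame. We charge for every run. The bookkeeping takes $O(hM\Lambda\log(hC))$ operations per frame.

### 4.2 Performance Analysis

Put $\lambda=h+\log_2C$.

**Theorem 1 (Cost Upper Bound).** *On every stream, ScoutCascade meets the accuracy threshold on every frame and spends at most $(2+1/\varepsilon)V$ on any frame. For every plan $d$,*
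$$\mathbb E[\mathrm{Cost}]\le\alpha\,\mathrm{Serve}(d)+\beta\,\mathrm{Drift}(d),$$
*where*
$$\alpha=4+300\varepsilon,\qquad \beta=\frac{12}{\varepsilon^3}+\frac{96\,\lambda\,(2+\ln V)}{\varepsilon^2}.$$

**Remark:** Rescaling $\varepsilon$ gives the form stated in Section 1. There is no additional term that grows with $T$. For unit costs, promoting a model from position $r$ is charged at most $\beta r$, however many models lie behind it. The constants have not been optimized.

**Proof Sketch:** The fixed order makes a scout's offers independent of its own coins, so each scout can be studied alone. Apart from a small subsidy, a scout of price $v$ spends at most $(1+\varepsilon)v$ per win.

The main lemma says that a scout also misses few successes. Beyond those too sparse to be profitable, it loses $O(H_i)$ for each scale-$i$ block in which the plan needs its model. Constraint (1) limits how many models the plan can keep near the front, which bounds the number of such blocks. Any further block requires a promotion, which is charged to Drift.

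As a result, a level of price $v$ passes on at most about half of its frames, plus those that cost the plan more than $v/2$, plus a drift term. Summing over prices gives the factor 4. Appendix A contains the full proof. ∎

## 5 Performance Evaluation

The evaluation is mathematical; we report no experiments.

### 5.1 Limits of Any Agent

Consider one camera and $M$ unit-cost edge models. For $\alpha,\beta\ge0$, call an agent *$(\alpha,\beta)$-competitive* if
$$\mathbb E[\mathrm{Cost}]\le\alpha\,\mathrm{Serve}+\beta\,\mathrm{Drift}+\gamma$$
for all streams and drifting cascades, where $\gamma$ depends on neither.

**Theorem 2 (Lower Bounds).** *Suppose an agent is $(\alpha,\beta)$-competitive.*

*(a) If $M\ge24V$ and $\alpha<V$, then*
$$\beta\ge\frac{1-\alpha/V}{96}\log_2\frac{M}{12V}.$$

*(b) If the agent is deterministic, $\alpha\le V/4$ and $M\ge R:=\lceil V\ln V\rceil$, then $\beta\ge M/(4R^2)$.*

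*(c) Take $V=M$. If the agent runs in polynomial time, $\alpha<4$ is a constant, and $\beta,\gamma$ are polynomial in $M$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark:** For fixed $4<\alpha<V$, Theorems 1 and 2(a) show that the optimal $\beta$ is $\Theta(\log M)$. Parts (a) and (b) allow unlimited computation and extra runs after a success. The proof of (b) also applies to randomized agents if the stream may react to their past runs, so that restriction in our model is necessary. Appendix B contains the proofs.

### 5.2 In-depth Analysis of Special Cases

Below, $\alpha$ and $\beta$ are as in Theorem 1.

**Corollary 1 (List Update with Hidden Sets).** *Take one camera, $M\ge2$ unit-cost models, nonempty sets $A_t$ and no cloud. If some sequence of lists has access cost $A$ and makes $D$ adjacent swaps, then*
$$\mathbb E[\mathrm{Cost}]\le\alpha A+O_\varepsilon(\log^2M)\,(D+M^2).$$

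*Proof.* Simulate the cloud by trying all models, so that $V=M$ and $C=2M$. The first list contributes at most $MC$ to Drift. Each swap contributes at most 1. ∎

**Corollary 2 (Recurring Conditions).** *Take one camera and any choice of models $m_t\in A_t$. Let $w_t$ be the total cost of the distinct other models chosen since $m_t$ was last chosen, with $w_t=C$ at a first use. Then*
$$\mathbb E[\mathrm{Cost}]\le\alpha\sum_t c_{m_t}+\beta\sum_t w_t.$$

*Proof.* At time $t$, list the distinct models among $m_1,\dots,m_t$ by most recent use, and take prefix costs as deadlines. Give all other models deadline $C$. Only the deadline of $m_t$ decreases at time $t$, and it decreases by at most $w_t$. ∎

For $g$ recurring unit-cost models and $s$ changes of scene, this gives $\alpha T+\beta g(C+s)$. The bound holds whatever the other models do.

For several cameras, fix a spanning tree of the camera network and number the cameras in depth-first order. Let $\mathcal U$ consist of the dyadic intervals of this numbering, so that $h=\lceil\log_2|\mathcal N|\rceil+1$.

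**Corollary 3 (Unknown Camera Groups).** *Let $G_1,\dots,G_g$ be any partition of the cameras, and let $\partial_j$ be the number of tree edges leaving $G_j$. Give group $j$ any drifting cascade, with cost $\mathrm{Serve}_j$ on its own frames and drift $\mathrm{Drift}_j$. Then*
$$\mathbb E[\mathrm{Cost}]\le\alpha\sum_j\mathrm{Serve}_j+2h\beta\sum_j(\partial_j+1)\,\mathrm{Drift}_j.$$

*Proof.* The depth-first walk enters $G_j$ along an edge exactly $\partial_j$ times. Hence $G_j$ consists of at most $\partial_j+1$ intervals, each a disjoint union of at most $2h$ scopes. Give these scopes the deadlines of group $j$, and give all other entries deadline $C$. Each camera lies in exactly one chosen scope, so (1) holds. ∎

### 5.3 Benchmarking against State-of-the-Art

| Work | Stream | Feedback | Benchmark | Guarantee |
|---|---|---|---|---|
| *AxiomVision* [1] | stationary, parametric | models run | fixed optimum | $\tilde O(\sqrt T)$ payoff regret |
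| Gergatsouli and Tzamos [8] | arbitrary | models run, with full sweeps | fixed order | factor 4, plus order $T^{2/3}$ |
| Online min-sum set cover [11, 12] | arbitrary | all of $A_t$ | changing order | ratio $O(r^2)$, own reordering included |
| *ScoutCascade* | arbitrary | models run, up to the first success | changing order | factor $4+\varepsilon$, plus polylogarithmic drift charge |

## 6 Conclusion

Accuracy can be guaranteed under arbitrary drift and arbitrary correlation at a cost close to that of the best changing cascade. At a fixed cloud cost, the price per unit of drift is logarithmic in the number of models, and this is optimal. One gap remains. Each price level rediscovers a returning model separately, which causes the factor $\log V$. When $V$ is polynomial in $M$, our upper bound is $O(\log^2M)$, while our lower bound is at best $\Omega(\log M)$.

## References

[1] X. Dai, Z. Zhang, P. Yang, Y. Xu, X. Liu, J. C. S. Lui. AxiomVision: Accuracy-guaranteed adaptive visual model selection for perspective-aware video analytics. ACM Multimedia, 2024.

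[2] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[3] S. Li, S. Zhang. Online clustering of contextual cascading bandits. AAAI, 2018.

[4] C. Li, M. de Rijke. Cascading non-stationary bandits. IJCAI, 2019.

[5] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. Algorithmica, 2004.

[6] K. Munagala, S. Babu, R. Motwani, J. Widom. The pipelined set cover problem. ICDT, 2005.

[7] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.

[8] E. Gergatsouli, C. Tzamos. Online learning for min sum set cover and Pandora's box. ICML, 2022.

[9] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Communications of the ACM, 1985.

[10] D. Fotakis, L. Kavouras, G. Koumoutsos, S. Skoulakis, M. Vardas. The online min-sum set cover problem. ICALP, 2020.

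[11] M. Bienkowski, M. Mucha. An improved algorithm for online min-sum set cover. AAAI, 2023.

[12] M. Basiak, M. Bienkowski, A. Tatarczuk. An improved deterministic algorithm for the online min-sum set cover problem. arXiv:2306.17755.

[13] D. Fotakis, P. Kostopanagiotis, V. Nakos, G. Piliouras, S. Skoulakis. On the approximability of multistage min-sum set cover. arXiv:2107.13344.

[14] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.

[15] K. Zheng, H. Luo, I. Diakonikolas, L. Wang. Equipping experts/bandits with long-term memory. NeurIPS, 2019.

[16] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

[17] D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.

[18] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

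[19] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[20] M. Herbster, J. Robinson. Online prediction of switching graph labelings with cluster specialists. NeurIPS, 2019.

# Appendix

## A Proof of Theorem 1

Every frame ends with a win or a cloud run, so the threshold is always met. Each edge run costs less than $V$. The timeout therefore limits the cost of a frame to $V/\varepsilon+2V$.

Draw all coins in advance, indexed by scout and offer number. A scout's behavior depends only on its offers and its own coins. By induction along the fixed order, its offers are determined by the stream and the coins of earlier scouts.

In Lemmas 1 and 2 we condition on those earlier coins. The scout then faces a fixed sequence of $n$ offers. Let $Y\subseteq[n]$ be the offers on which its model is adequate, and let $W$ be its number of wins. For the analysis, pad the sequence with failing offers until all blocks are complete. This changes nothing on the real offers.

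### A.1 A scout pays for itself

**Lemma 1.** *The scout's expected spending is at most $(1+\varepsilon)v\,\mathbb E[W]+c_en/H_{I+1}$.*

*Proof.* The balance is never negative, so it pays for at most $W/q$ runs. These cost at most $vW$.

Let $F_i$ be the number of funded scale-$i$ blocks. A funded block passes on exactly $H_i$ less than it receives, and an unfunded block passes on nothing. Summing over scales gives
$$\sum_{i=1}^IH_iF_i\le W.$$
Coin $i$ at an offer is independent of whether the current block was funded before that offer. By (2), the expected cost of runs caused by coin $i\le I$ is at most
$$\frac{c_eb_i}{H_i}\,\mathbb E[F_i]\le\varepsilon vH_i\,\mathbb E[F_i].$$
These terms sum to at most $\varepsilon v\,\mathbb E[W]$. Coin $I+1$ contributes at most $c_en/H_{I+1}$. ∎

### A.2 A scout misses little

A *miss* is an offer in $Y$ on which the scout does not run its model.

**Lemma 2.** *Fix $Z\subseteq[n]$, and let $\nu_i$ be the number of scale-$i$ blocks that meet $Z$. The expected number of misses in $Z$ is at most*
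$$qb_0\nu_0+4\sum_{i=0}^IH_i\nu_i.$$

*Proof.* For each scale-$i$ block $B$ we construct a set $S(B)\subseteq Y\cap B$. It is empty if $B$ does not meet $Z$, and its only randomness comes from coins numbered at most $i$. For every outcome of the coins, it satisfies the following property.

> $(\ast)$ If the scout wins at some $p\in S(B)$, then it wins at every later point of $S(B)$, and $\mathrm{pay}(B)\ge|S(B)\cap[p,\infty)|$.

*Scale 0.* Suppose $B$ meets $Z$. Let $S(B)$ consist of those $p\in Y\cap B$ for which
$$|Y\cap[p,s)|\ge q(s-p)\qquad\text{for every }s\in B\text{ with }s>p.$$
Suppose the scout wins at such a $p$, and has run its model on all of $[p,s)$. Its balance just before $s$ is then at least
$$|Y\cap[p,s)|-q(s-p-1)\ge q.$$
So it runs at $s$ too. By induction it runs until the end of $B$, which proves $(\ast)$.

Each excluded point $p$ starts an interval $[p,s)\subseteq B$ containing fewer than $q(s-p)$ points of $Y$. Take such an interval for the first excluded point, then for the first excluded point not yet covered, and so on. The intervals are disjoint, so
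$$|(Y\cap B)\setminus S(B)|\le qb_0. \tag{3}$$

*Scale $i\ge1$.* For each child $B'$ of $B$, form $Q(B')$ from $S(B')$ in two steps.

1. Delete the points before the first point of $S(B')$ at which coin $i$ shows heads. Delete all points if there is none.
2. Delete the last $H_i$ remaining points, or all of them if fewer remain.

Set $S(B)=\bigcup_{B'}Q(B')$. The coins numbered $i$ are independent of $S(B')$, so step 1 deletes at most $H_i$ points in expectation. Hence
$$\mathbb E\,|S(B')\setminus Q(B')|\le2H_i=4H_{i-1}. \tag{4}$$

To verify $(\ast)$, suppose the scout wins at $p\in Q(B')$. By $(\ast)$ for $B'$, it wins at all later points of $S(B')$. These include the $H_i$ points deleted in step 2, so
$$\mathrm{pay}(B')\ge|Q(B')\cap[p,\infty)|+H_i.$$
Thus $B$ is funded when $B'$ ends.

Let $B''$ be a later child with $Q(B'')\ne\emptyset$. Coin $i$ shows heads at the first point of $Q(B'')$, so the scout wins there. By $(\ast)$ for $B''$, it wins on all of $Q(B'')$, and $\mathrm{pay}(B'')\ge|Q(B'')|$. Adding the children's payments and subtracting $H_i$ proves $(\ast)$ for $B$.

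*Counting misses.* Let $B$ have scale $I$. The scout wins at the first point of $S(B)$ where coin $I+1$ shows heads, if there is one. By $(\ast)$, it then wins at all later points of $S(B)$. That coin is independent of $S(B)$, so the expected number of misses in $S(B)$ is at most $H_{I+1}=2H_I$.

Every other miss in $Z$ was excluded at scale 0 or deleted later. Summing (3), (4) and the last bound over the blocks that meet $Z$ proves the lemma. ∎

### A.3 Charging misses to the plan

Fix a plan $d$. Let $T_0=T$, and let $T_l$ count the frames that pass all scouts of levels $1,\dots,l$ with neither a win nor a timeout. Count the plan's promotions across a threshold $r$ by
$$K_e(r)=|\{t:d_t(e)\le r<d_{t-1}(e)\}|,\qquad K(r)=\sum_eK_e(r).$$
Then $\int_0^CK(r)\,dr=\mathrm{Drift}(d)$.

**Lemma 3.** *For $1\le l\le\Lambda$ and $x\in[v_l/2,\,v_{l+1}/2]$,*
$$\mathbb E[T_l]\le|\{t:a_t>x\}|+\Big(\frac12+25\varepsilon\Big)\mathbb E[T_{l-1}]+\Big(\frac2{\varepsilon^3}+\frac{32\lambda}{\varepsilon^2}\Big)K(x)+\frac{16\lambda}{\varepsilon^2v_l}\mathrm{Drift}(d).$$

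*Proof.* Write $v=v_l$, so that $x\le v<V\le C$. Sums over $e$ below range over the scouts of level $l$, and a subscript $e$ indicates that scout's parameters. Let $Z_e$ be the offers made to $(l,e)$ at frames with $d_t(e)\le x$. Let $\nu_{i,e}$ count its scale-$i$ blocks that meet $Z_e$.

Consider a frame counted by $T_l$ with $a_t\le x$. Since $x<V$, some awake adequate entry $e$ has $d_t(e)\le x$. By (1) we have $c_e\le x\le v$, so scout $(l,e)$ exists. It was offered the frame and did not run. Therefore Lemma 2 gives
$$\mathbb E[T_l]\le|\{t:a_t>x\}|+\mathbb E\sum_e\Big(q_eb_{0,e}\nu_{0,e}+4\sum_{i=0}^IH_i\nu_{i,e}\Big). \tag{5}$$

We bound the last sum for every outcome of the coins. For $x\le r<C$, let $n_e(r)$ count the offers made to $(l,e)$ at frames with $d_t(e)\le r$. Since $d_0(e)=C$, these offers form at most $K_e(r)$ intervals of consecutive offers. They contain $Z_e$, and an interval of length $k$ meets at most $k/b+2$ blocks of length $b$. Together with (1), this gives
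$$\nu_{i,e}\le\frac{n_e(r)}{b_{i,e}}+2K_e(r),\qquad \sum_ec_en_e(r)\le rT_{l-1}. \tag{6}$$
Taking $r=x$ and using $q_eb_{0,e}\le\varepsilon^{-3}$, we obtain
$$\sum_eq_eb_{0,e}\nu_{0,e}\le\frac{1+\varepsilon}2T_{l-1}+\frac2{\varepsilon^3}K(x). \tag{7}$$
By (2), $1/b_{i,e}\le2c_e/(\varepsilon vH_i^2)$. So (6) also gives, for every $r\in[x,C)$,
$$\sum_eH_i\nu_{i,e}\le\frac{2\varepsilon r}{2^iv}T_{l-1}+2H_iK(r). \tag{8}$$

*Small scales, $2^i<2\lambda$.* Use (8) with $r=x\le v$. The values $2^i$ sum to less than $4\lambda$, so these scales contribute at most
$$4\varepsilon T_{l-1}+\frac{8\lambda}{\varepsilon^2}K(x). \tag{9}$$

*Large scales, $2^i\ge2\lambda$.* Put $r_i=2^iv/\lambda$. Then $r_i/2\ge v\ge x$ and $r_i<hC/\lambda<C$. Averaging (8) over $r\in[r_i/2,r_i]$ gives
$$\sum_eH_i\nu_{i,e}\le\frac{2\varepsilon}\lambda T_{l-1}+\frac{4\lambda}{\varepsilon^2v}\int_{r_i/2}^{r_i}K(r)\,dr.$$
These intervals have disjoint interiors. The number of scales is at most $I+1\le1+\log_2(hC)\le\lambda$. Hence the large scales contribute at most
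$$2\varepsilon T_{l-1}+\frac{4\lambda}{\varepsilon^2v}\mathrm{Drift}(d). \tag{10}$$
Substituting (7), and four times (9) and (10), into (5) proves the lemma. ∎

### A.4 Summing over prices

Define
$$\Pi=\sum_{l=1}^\Lambda v_l(T_{l-1}-T_l)+v_{\Lambda+1}T_\Lambda=v_1T+\varepsilon\sum_{l=1}^\Lambda v_lT_l.$$
Shifting the index shows that
$$\varepsilon\sum_{l=1}^\Lambda v_lT_{l-1}\le(1+\varepsilon)\Pi. \tag{11}$$

Level $l$ has at most $T_{l-1}-T_l$ wins. The awake entries at any frame have total cost at most $hC$, and $H_{I+1}\ge hC/(\varepsilon^2v_l)$. By Lemma 1, the expected spending of level $l$ is therefore at most
$$(1+\varepsilon)v_l\,\mathbb E[T_{l-1}-T_l]+\varepsilon^2v_l\,\mathbb E[T_{l-1}].$$
Cloud runs after the last level cost $VT_\Lambda\le v_{\Lambda+1}T_\Lambda$. Cloud runs after timeouts cost at most $\varepsilon$ times the edge spending. With (11), we obtain
$$\mathbb E[\mathrm{Cost}]\le(1+\varepsilon)^3\,\mathbb E[\Pi]. \tag{12}$$

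Now integrate Lemma 3 over $x\in[v_l/2,v_{l+1}/2]$, an interval of length $\varepsilon v_l/2$. Multiply by 2 and sum over $l$. Since $a_t\ge1\ge v_1/2$,
$$2\int_{v_1/2}^\infty|\{t:a_t>x\}|\,dx=2\,\mathrm{Serve}(d)-v_1T.$$
Using (11) and $\varepsilon\Lambda\le2\ln V$, we get
$$\mathbb E[\Pi]\le2\,\mathrm{Serve}(d)+\Big(\frac12+25\varepsilon\Big)(1+\varepsilon)\,\mathbb E[\Pi]+\kappa\,\mathrm{Drift}(d),$$
where $\kappa=4\varepsilon^{-3}+32\lambda\varepsilon^{-2}(2+\ln V)$. The coefficient of $\mathbb E[\Pi]$ on the right is at most $\frac12+26\varepsilon$, so
$$\mathbb E[\Pi]\le\frac{4\,\mathrm{Serve}(d)+2\kappa\,\mathrm{Drift}(d)}{1-52\varepsilon}.$$
For $\varepsilon\le1/200$ we have $(1+\varepsilon)^3/(1-52\varepsilon)\le1+75\varepsilon\le3/2$. Combining this with (12) proves the theorem, with $\beta=3\kappa$. ∎

## B Proof of Theorem 2

We may assume that the agent never repeats a model within a frame. Let $X$ be its total number of edge runs.

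### B.1 Randomized agents

Let $L=\lfloor\log_2(M/(12V))\rfloor\ge1$, and let $T$ be a multiple of $2^L$. For $1\le i\le L$, set
$$p_i=\frac2{i+1},\qquad R_i=\lceil2Vp_i2^i\rceil\le3Vp_i2^i.$$
Since $p_j2^j\le\frac34p_{j+1}2^{j+1}$,
$$D_i:=R_1+\dots+R_i\le12Vp_i2^i\le M.$$
Choose disjoint sets of models $\mathcal M_i$ of sizes $R_i$.

For each $i$, cut time into consecutive *scale-$i$ periods* of length $2^i$. Independently, *plant* each such period with probability $p_i$. Planting makes one uniformly random model of $\mathcal M_i$ adequate throughout the period. No other model is adequate.

**Cost of the Agent.** Fix a scale-$i$ period $J$. Let $X_J$ count the distinct models of $\mathcal M_i$ run during $J$. Let $E_J$ be the event that $J$ is planted and its model is run during $J$.

Condition on the agent's coins and on all other periods. Let $m_1,\dots,m_s$ be the distinct models of $\mathcal M_i$ that the agent runs during $J$ when $J$ is unplanted, in order of first use. If $m_k$ is planted, the execution is unchanged until $m_k$ is run, so $X_J\ge k$. In every other case $E_J$ fails and $X_J=s$. Thus $E_J$ has conditional probability $p_is/R_i$, and $X_J$ has conditional mean at least $s/2$. It follows that
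$$2^i\Pr(E_J)\le\frac{2p_i2^i}{R_i}\,\mathbb E[X_J]\le\frac{\mathbb E[X_J]}V.$$
Every frame served at the edge lies in a period $J$ for which $E_J$ holds, and $\sum_JX_J\le X$. So at most $\mathbb E[X]/V$ frames are served at the edge in expectation. Hence
$$\mathbb E[\mathrm{Cost}]\ge\mathbb E[X]+V\big(T-\mathbb E[X]/V\big)=VT. \tag{13}$$

**Cost of the Benchmark.** Since $p_1=1$, the maximal planted periods partition time. Start from the order $\mathcal M_1,\mathcal M_2,\dots$, followed by the remaining models. During each maximal planted period, move its model to the front, and restore it afterwards. Then $\mathrm{Serve}=T$. The initial order adds at most $MC$ to Drift, and each maximal period of scale $i$ adds at most $2D_i$.

A given scale-$i$ period is a maximal planted period with probability
$$\omega_i=p_i\prod_{j=i+1}^L(1-p_j)=\frac{2i}{L(L+1)}.$$
Since $\omega_ip_i\le4/(L(L+1))$,
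$$\mathbb E[\mathrm{Drift}]\le MC+\sum_{i=1}^L\frac T{2^i}\,\omega_i\cdot24Vp_i2^i\le MC+\frac{96VT}{L+1}.$$
Average the agent's guarantee over these streams, apply (13), and let $T\to\infty$. This gives $V\le\alpha+96\beta V/(L+1)$, which proves (a). ∎

### B.2 Deterministic agents

Initially, make each model adequate independently with probability $1/V$. After each frame, redraw independently the status of every model that was run, and keep the others unchanged. Given the agent's past observations, the statuses at the start of a frame are again independent with probability $1/V$. Each run therefore succeeds with conditional probability $1/V$, and (13) holds.

Independently of this process, choose a uniformly random pool of $R$ models. The benchmark lists the pool first. On each frame it moves the lowest-numbered adequate pool member, if any, to the front. No member is adequate with probability $(1-1/V)^R\le1/V$, so $\mathbb E[\mathrm{Serve}]\le2T$.

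The benchmark changes only after a pool member is run, and each change adds at most $2R$ to Drift. The pool is independent of the agent's runs, so
$$\mathbb E[\mathrm{Drift}]\le MC+2R\cdot\frac RM\,\mathbb E[X].$$
Because the agent is deterministic, it behaves identically if a realized stream is fixed in advance. Its guarantee thus holds for every realization. Taking expectations and using $X\le\mathrm{Cost}$,
$$\Big(1-\frac{2\beta R^2}M\Big)\mathbb E[\mathrm{Cost}]\le2\alpha T+\beta MC+\gamma.$$
If $\beta<M/(4R^2)$ and $\alpha\le V/4$, this contradicts (13) for large $T$. This proves (b). ∎

### B.3 Polynomial-time agents

We use the following theorem of Feige, Lovász and Tetali [5]. Given a list of nonempty subsets of $[M]$, consider the problem of ordering $[M]$ to minimize the average position of the first member of a listed set. For every fixed $\delta>0$, approximating this minimum within $4-\delta$ is NP-hard.

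Take an instance with optimum $\mathrm{opt}\ge1$, and write $\alpha=4-\delta$. Draw each $A_t$ independently and uniformly from the list. The optimal fixed order has drift at most $2M^2$. For a polynomially large $T$, the agent's expected average cost is therefore at most $(4-\delta/2)\,\mathrm{opt}$.

Before frame $t$, simulate the agent with its coins for that frame, reporting a failure on every run until it calls the cloud. Complete the resulting sequence of models to an order $\pi_t$. This order is independent of $A_t$. Because $V=M$, its cost on $A_t$ is at most the agent's cost.

Hence the best of $\pi_1,\dots,\pi_T$ has expected objective value at most $(4-\delta/2)\,\mathrm{opt}$. By Markov's inequality, it is a $(4-\delta/4)$-approximation with probability at least $\delta/16$. Repeating and keeping the best order gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which proves (c). ∎
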